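# $L_p$-Consistency of Regularized Kernel Methods beyond the Growth Type of the Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a convex loss function of growth type $q$, risk consistency gives $L_q$-consistency of support vector machines under a finite $q$-th moment. We show that, for Matérn kernels and regular input densities, the exponent is not tied to the loss. The same estimator is $L_p$-consistent for every positive $p\ge q-1$ for which the output has a finite $p$-th moment. This holds in the interior of the input domain, and on the whole cube for the reflected Matérn kernel. The exponent $q-1$ is the smallest one for which the target is always defined. For Lipschitz continuous losses we also prove convergence almost everywhere, for every input density and without any integrability assumption on the output or the target. The results follow from a deterministic inequality which bounds the tails of a support vector machine by the tails of its training outputs, uniformly in the regularization parameter.

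**Keywords:** consistency, kernel methods, support vector machines, shifted loss functions, heavy tails, Matérn kernels

## 1 Introduction

Let $D_n=((x_1,y_1),\dots,(x_n,y_n))$ be an i.i.d. sample from the unknown distribution $\mathrm P$ of a pair $(X,Y)$. A support vector machine (SVM) estimates a characteristic $f^*$ of the conditional distribution of $Y$, such as its mean or a quantile, by minimizing a regularized empirical risk over a reproducing kernel Hilbert space. The loss function determines which characteristic is estimated.

In the general consistency theory, the loss also determines the norm in which the SVM converges and the moment required of $Y$. For convex distance-based losses of growth type $q$, Christmann and Steinwart (2007) proved risk consistency under $\mathbb E|Y|^q<\infty$. Köhler (2023a) showed that this implies $L_q$-consistency, extending a result of Hable and Christmann (2014) for the pinball loss. Köhler (2023b) treats localized SVMs.

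No other exponent can be expected from the risk alone. It does not control $L_p$-norms with $p>q$, and it is infinite for bounded predictors if $\mathbb E|Y|^q=\infty$. Shifting the loss makes the risk finite under a moment of order $q-1$, which Christmann et al. (2009) exploited for $q=1$. However, Köhler (2023a) proved that consistency of the shifted risk does not imply $L_1$-consistency. He left open whether SVMs might converge for some other reason.

Local averaging estimators have no such restriction. They estimate the conditional mean consistently in $L_p$ for every $p\ge1$ with $\mathbb E|Y|^p<\infty$ (Stone, 1977). We prove a theorem of this type for SVMs. For input densities on a cube that are bounded above and away from zero, the reflected Matérn kernel of any smoothness, and every convex distance-based loss of growth type $q$, we obtain

$$
p\ge q-1,\quad p>0,\quad \mathbb E|Y|^p<\infty\qquad\Longrightarrow\qquad \|f_n-f^*\|_{L_p(\mathrm P_X)}\to0\quad\text{almost surely.}
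$$

For the ordinary Matérn kernel the same holds locally. Hence SVMs do gain the full moment that the shift promises, although their risks cannot show it.

Earlier results in other norms or under weaker moments rely on smoothness of the target or on linearity of the estimator. Fischer and Steinwart (2020) obtain rates in stronger norms for the least squares loss under source conditions. Kalogridis (2020) obtains rates for M-type smoothing splines without moments of the errors, for targets in the Sobolev space; see Kalogridis (2026) for general kernels. For linear methods, locality has been established through equivalent kernels (Silverman, 1984; Nychka, 1995) and through bounds on Lebesgue constants (Hangelbroek et al., 2010). Here the target is merely measurable and the loss need not be differentiable, so linearization is not available.

Instead, we treat the optimality condition of the SVM as a semilinear elliptic equation with measure data. For second-order equations, $L_1$-estimates follow from the maximum principle (Brezis and Strauss, 1973). Our operators have arbitrary order, are usually nonlocal, and in general have no maximum principle. We replace it by a local energy estimate and a covering argument. These draw on energy methods for higher-order equations (Bernis, 1986), on doubling arguments (Poláčik et al., 2007), and on the Marcinkiewicz integral (Stein, 1970, Chapter I).

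Section 2 fixes the setting, Section 3 states the deterministic inequality, and Section 4 contains the consistency results. All proofs are in the appendix.

## 2 Prerequisites

We write $|x|$ for the maximum norm on $\mathbb R^d$, $B(x,r)$ for its open balls, and $|S|$ for the Lebesgue measure of a set $S$. A cube is a product of $d$ intervals of equal length. We put $\langle\xi\rangle=(1+\|\xi\|_2^2)^{1/2}$ and $0^0=1$.

**Assumption 2.1.** The loss is $L(y,u)=\psi(y-u)$, where $\psi\colon\mathbb R\to[0,\infty)$ is convex and $\psi(0)=0$. It has growth type $q\in[1,\infty)$, that is, $c|r|^q-1\le\psi(r)\le C(|r|^q+1)$ for some $c,C>0$.

The pinball, Huber and $\varepsilon$-insensitive losses have $q=1$. The least squares and expectile losses have $q=2$. The shifted loss is $L^\star(y,u)=L(y,u)-L(y,0)$.

**Assumption 2.2.** Except in Section 4.3, the kernel is $k(x,x')=\kappa(x-x')$ on $\mathbb R^d$, where $\kappa(x)=(2\pi)^{-d}\int e^{ix\cdot\xi}a(\xi)^{-1}\,d\xi$. The function $a$ is smooth and even, and for some $s>d/2$ and all multi-indices $\beta$,

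$$
a(\xi)\ge c\langle\xi\rangle^{2s},\qquad |\partial^\beta a(\xi)|\le C_\beta\langle\xi\rangle^{2s-|\beta|}.
$$

This includes all Matérn kernels, for which $a(\xi)\propto(\mu^2+\|\xi\|_2^2)^s$, and in particular the Laplace kernel in every dimension.

Let $H$ be the reproducing kernel Hilbert space of $k$. We identify a data set $D$ with its empirical measure. The SVM is

$$
f_{D,\lambda}=\operatorname*{argmin}_{f\in H}\ \frac1n\sum_{i=1}^nL(y_i,f(x_i))+\lambda\|f\|_H^2 .
$$

It does not change if $L$ is replaced by $L^\star$. Its optimality condition is

$$
2\lambda f_{D,\lambda}=-\frac1n\sum_{i=1}^n g_i\,k(\cdot,x_i)\qquad\text{with}\quad g_i\in\partial L(y_i,\cdot)\big(f_{D,\lambda}(x_i)\big). \tag{1}
$$

If $\mathbb E|Y|^{q-1}<\infty$, the inner shifted risk

$$
\mathcal C_x(u)=\int L^\star(y,u)\,d\mathrm P(y\,|\,x)
$$

is finite, convex and coercive for $\mathrm P_X$-almost all $x$, by (5) and (6) below. When its minimizer is almost surely unique, we denote it by $f^*(x)$. This is the usual Bayes function whenever $\mathbb E|Y|^q<\infty$.

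## 3 A Tail Inequality for Regularized Kernel Methods

The result of this section involves no probability. It only asks that the inputs be evenly spread above some scale.

**Definition 3.1.** A data set $D$ is *$(\Lambda,h)$-regular* on an open set $U$ if $\Lambda^{-1}|Q|\le D(Q\times\mathbb R)\le\Lambda|Q|$ for all cubes $Q\subset U$ of side at least $h$.

**Theorem 3.2.** *Let $U\subset\mathbb R^d$ be open, $K\subset U$ compact, and $\Lambda\ge1$. There are $C\ge1$ and $\theta>0$ depending only on $L,\kappa,\Lambda$, and $\omega>0$ depending also on $K,U$, with the following property. Let $D$ be $(\Lambda,h)$-regular on $U$, and let $f=f_{D,\lambda}$ satisfy*

$$
\lambda\|f\|_\infty\le\omega,\qquad h^{2s}\le\theta\,\lambda\,(1+\|f\|_\infty)^{-(q-2)_+}. \tag{2}
$$

*Then, for all $p\ge q-1$ and $t\ge1$,*

$$
\int_{K\cap\{|f|>Ct\}}|f(x)|^p\,dx\ \le\ \frac{C^{p+1}}{n}\sum_{i=1}^n|y_i|^p\,\mathbf 1_{\{|y_i|>t\}} . \tag{3}
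$$

The constant does not depend on $\lambda$. For $q\le2$, the second condition in (2) says that the effective bandwidth $\lambda^{1/(2s)}$ exceeds a multiple of $h$. Lemma A.6 shows that (2) holds for large samples under the assumptions of the next section.

**Remark 3.3.** Taking $t=\max\{1,|y_1|,\dots,|y_n|\}$ gives a maximum principle up to a constant: $|f|\le Ct$ almost everywhere on $K$. For $q=1$ we may also take $p=0$. The volume of $K\cap\{|f|>Ct\}$ is then at most $C$ times the fraction of outputs with $|y_i|>t$, however large these outputs are.

## 4 Consistency of Regularized Kernel Methods

Throughout this section we write $f_n=f_{D_n,\lambda_n}$ and impose the following.

**Assumption 4.1.** We have $\mathbb E|Y|^{q-1}<\infty$, and $f^*$ is $\mathrm P_X$-almost surely unique. Moreover, $\lambda_n>0$, $\lambda_n\to0$, and

$$
\frac{n\lambda_n^{d/(2s)}}{\log n}\to\infty\quad\text{if }q\le2,\qquad\qquad n\lambda_n^{q}\to\infty\quad\text{if }q>2. \tag{4}
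$$

The moment condition is void for $q=1$. Condition (4) is weaker than the condition $n\lambda_n^{\max\{q+1,\,q(q+1)/2\}}\to\infty$ of Köhler (2023a, Theorem 4.1). The exceptional sets of samples in our results do not depend on $(\lambda_n)$. The parameters may therefore be chosen from the training data in any way that respects Assumption 4.1 almost surely.

We call $\mathrm P_X$ *regular* on an open set $U$ if its restriction to $U$ has a density that is bounded above and away from zero. Nothing is required outside $U$.

### 4.1 Consistency for loss functions of arbitrary growth type

**Theorem 4.2.** *Let $\mathrm P_X$ be regular on $U$.*

*(i) Almost surely, $\mathrm P_X(x\in U:|f_n(x)-f^*(x)|>\zeta)\to0$ for every $\zeta>0$.*

*(ii) Let $p\ge q-1$, $p>0$ and $\mathbb E|Y|^p<\infty$. Then, almost surely, for every compact $K\subset U$,*

$$
\int_K|f_n-f^*|^p\,d\mathrm P_X\to0 .
$$

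If $\mathrm P_X$ has a density that is continuous almost everywhere, countably many such sets $U$ carry all of its mass. Part (i) then holds on all of $\mathbb R^d$.

**Example 4.3.** In the sense of (ii), kernel ridge regression and kernel expectile regression are $L_p$-consistent for every $p\ge1$ with $\mathbb E|Y|^p<\infty$. In particular, a first moment suffices for $L_1$-consistency, without truncating outputs or predictions. For kernel quantile regression, the same holds for every $p>0$.

**Remark 4.4.** The range of exponents cannot be enlarged. By convexity, $|\psi'(r)|$ is comparable to $|r|^{q-1}$ for large $|r|$. So, for $u\neq0$, the function $L^\star(\cdot,u)$ is integrable exactly when the moment of order $q-1$ is finite. A moment of lower order does not even ensure that $\mathcal C_x$ is defined.

### 4.2 Consistency for loss functions of growth type 1

For $q=1$, the convergence is pointwise, and the moment in Theorem 4.2(ii) can be replaced by a condition on the central part of the conditional distributions. For $\delta>0$ put

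$$
E_\delta(x)=\sup\{|u|:\mathcal C_x(u)\le\delta|u|\}\in[0,\infty].
$$

**Theorem 4.5.** *Let $q=1$.*

*(i) If $\mathrm P_X$ has a Lebesgue density, then almost surely $f_n(x)\to f^*(x)$ for $\mathrm P_X$-almost all $x$.*

*(ii) Let $\mathrm P_X$ be regular on $U$, let $K\subset U$ be compact, and let $\delta>0$. There are a constant $C$ and, almost surely, an index $n_0$ such that*

$$
\mathrm P_X\Big(x\in K:\sup_{n\ge n_0}|f_n(x)|>Ct\Big)\le C\,\mathrm P_X\big(x\in U:E_\delta(x)>t\big)\qquad\text{for all }t\ge1 .
$$

*If $\int_UE_\delta^p\,d\mathrm P_X<\infty$ for some $p\in(0,\infty)$, then $\int_K|f_n-f^*|^p\,d\mathrm P_X\to0$ almost surely.*

Part (i) does not require $f^*$ to be integrable. It therefore covers distributions whose shifted Bayes risk is $-\infty$.

**Example 4.6.** Let $Y=g_1(X)+g_2(X)Z$ with $g_1,g_2\in L_p(\mathrm P_X)$, where $Z$ is independent of $X$ and has any distribution. Apply (6) with $t=1+|g_1(x)|+N|g_2(x)|$ and $N$ large. This gives $E_\delta\le C(1+|g_1|+|g_2|)$ for small $\delta$. So (ii) applies to every loss of growth type 1, for instance under Cauchy noise.

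For the pinball loss at level $\tau$, the right derivative of $\mathcal C_x$ is $\mathrm P(Y\le u\,|\,x)-\tau$. Hence $E_\delta\in L_p(\mathrm P_X)$ if the conditional quantiles at the levels $\tau\pm2\delta$ are in $L_p(\mathrm P_X)$. For small $\delta$, this holds if $f^*\in L_p(\mathrm P_X)$ and condition (ii) of Köhler (2023a, Theorem 3.9) is met. That condition was introduced for the pinball loss and $p=1$.

### 4.3 Consistency up to the boundary

Suppose that $a$ is even in each coordinate, as it is for Matérn kernels. The associated *reflected kernel* on $[0,1]^d$ is

$$
k(x,x')=\sum_{m\in\mathbb Z^d}\frac1{a(\pi m)}\prod_{l=1}^d\cos(\pi m_lx_l)\cos(\pi m_lx_l').
$$

In the Matérn case, this is the version with Neumann boundary conditions.

**Theorem 4.7.** *Let $k$ be the reflected kernel. Let $\mathrm P_X$ be concentrated on $[0,1]^d$, with a density that is bounded above and away from zero there. Let $p\ge q-1$ and $p>0$. Assume that $\mathbb E|Y|^p<\infty$, or that $q=1$ and $E_\delta\in L_p(\mathrm P_X)$ for some $\delta>0$. Then*

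$$
\|f_n-f^*\|_{L_p(\mathrm P_X)}\to0\qquad\text{almost surely.}
$$

In general, the $p$-th moment cannot be replaced by a lower one. If $Y=f^*(X)$, it is necessary for the conclusion because every $f_n$ is bounded.

## 5 Discussion

For Matérn-type kernels and regular input densities, the growth type of the loss restricts neither the norm of convergence nor the moment condition, apart from the unavoidable bound $p\ge q-1$. The reason is inequality (3), a property of the SVM that other risk consistent sequences need not share.

Unlike the results for $p=q$ and Stone's theorem, our results are not distribution-free in $\mathrm P_X$. They do not cover Gaussian or Wendland kernels. We have not determined what happens at the boundary of the support for the unreflected kernel, and we do not claim that (4) is optimal.

## A Proofs

### A.1 Proofs for Section 3

Put $w(y)=(1+|y|)^{q-1}$. There are constants depending only on $L$ such that

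$$
|g|\le C\big(w(y)+|u|^{q-1}\big)\qquad\text{for all }g\in\partial L(y,\cdot)(u), \tag{5}
$$

$$
L^\star(y,u)\ge c_1|u|^q-C_1t^q-C_1|u|\,|y|^{q-1}\mathbf 1_{\{|y|>t\}}\qquad\text{for all }t\ge1. \tag{6}
$$

Indeed, every $g\in\partial\psi(r)$ satisfies $|g|(1+|r|)\le\max_\pm\psi(r\pm(1+|r|))$, which gives (5). By the growth conditions, $L^\star(y,u)\ge c_1|u|^q$ if $|u|\ge C_0(1+|y|)$ with $C_0$ large. For smaller $|u|$, (5) gives $c_1|u|^q-L^\star(y,u)\le Cw(y)|u|$. This is at most $C_1t^q$ if $|y|\le t$, and at most $C_1|u||y|^{q-1}$ otherwise.

Let $A$ be the Fourier multiplier with symbol $a$, acting on tempered distributions. Then $A\kappa=\delta_0$ and $A1=a(0)$. For $r\in(0,1]$, let $A_r$ have the symbol $a_r(\xi)=r^{2s}a(\xi/r)$. We write $\|\cdot\|_m$ for the norm of the Sobolev space $H^m(\mathbb R^d)$, $m\in\mathbb R$.

**Lemma A.1.** *The following hold with constants independent of $r\in(0,1]$.*

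*(a) $c\|u\|_s^2\le\langle A_ru,u\rangle+C\|u\|_0^2$, and $\|u\|_m\le C(\|A_ru\|_{m-2s}+\|u\|_0)$ for $0\le m\le s$.*

*(b) $\|A_r(\varphi u)-\varphi A_ru\|_{m-2s}\le C_{\varphi,m}\|u\|_{m-1}$ for $\varphi\in C_c^\infty$ and $m\in\mathbb R$.*

*(c) If $u$ is bounded and vanishes near $x$, then $|A_ru(x)|\le C\int|u(y)|\,|x-y|^{-d-2s}\,dy$.*

*Proof.* Since $2s>1$, we have $a_r(\xi)\ge c\|\xi\|_2^{2s}$ and $|\nabla a_r(\xi)|\le C\langle\xi\rangle^{2s-1}$. The first bound gives (a).

The commutator in (b) has Fourier transform $(2\pi)^{-d}\int(a_r(\xi)-a_r(\zeta))\hat\varphi(\xi-\zeta)\hat u(\zeta)\,d\zeta$. The gradient bound and Peetre's inequality give

$$
\langle\xi\rangle^{m-2s}|a_r(\xi)-a_r(\zeta)|\le C\langle\xi-\zeta\rangle^{2s+|m-2s|}\langle\zeta\rangle^{m-1}.
$$

So (b) follows from Young's inequality.

Away from the origin, the convolution kernel of a symbol of order $2s$ is a smooth function $\mathcal K$ with $|\mathcal K(z)|\le C|z|^{-d-2s}$ (Stein, 1993, Chapter VI, §4). The kernel of $A_r$ is $r^{d+2s}\mathcal K(rz)$, which obeys the same bound. This gives (c). ∎

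We prove Theorem 3.2 in a more general form, which Section 4 also needs.

**Definition A.2.** Fix an open set $U$, a finite Borel measure $\sigma$ on $U$, a centre $\bar y\in\mathbb R$, and positive numbers $T,\delta,\Gamma,\varepsilon,\theta,\omega$. Let $\ell(y,M)$ be the largest modulus of a subgradient of $L(y,\cdot)$ on $[\bar y-M,\bar y+M]$.

A pair $(\lambda,f)$, with $\lambda>0$ and $f\in H^s_{\mathrm{loc}}(\mathbb R^d)$ bounded and continuous, is *admissible* if there are $h>0$ and a finite sum $D=\frac1n\sum_i\delta_{(x_i,y_i)}$ such that the following hold. In (H1) and (H2), $Q$ ranges over all cubes in $U$ of side at least $h$.

- **(H0)** $2\lambda Af=-\frac1n\sum_ig_i\delta_{x_i}$ on $U$, with $g_i\in\partial L(y_i,\cdot)(f(x_i))$.
- **(H1)** $\int_{Q\times\mathbb R}\ell(y,M)\,dD\le\Gamma M^{q-1}|Q|+\sigma(Q)$ for all $M\ge T$.
- **(H2)** For all $u\in\mathbb R$,
$$
\int_{Q\times\mathbb R}\big(L(y,\bar y+u)-L(y,\bar y)\big)\,dD\ge\Big(\delta(|u|-T)_+^q-\varepsilon(|u|+T)^q\Big)|Q|-(|u|+T)\,\sigma(Q).
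$$
- **(H3)** $h^{2s}\le\theta\lambda M^{2-q}$ whenever $T\le M\le\|f-\bar y\|_\infty$.
- **(H4)** $\lambda(\|f\|_\infty+|\bar y|)\le\omega T^{q-1}$.

The next lemma says that a large value of $f$ which dominates its surroundings forces $\sigma$ to have mass nearby.

**Lemma A.3.** *For all $\delta,\Gamma>0$ and $\Theta\ge1$ there are $\varepsilon,\theta\in(0,1)$, depending only on $\delta,\Gamma,\Theta,q,\kappa$, with the following property. Let $(\lambda,f)$ be admissible with $\omega\le\varepsilon$. Let $x$ satisfy $M:=|f(x)-\bar y|\ge2T$, and put*

$$
r=\big(2\lambda M^{2-q}/\varepsilon\big)^{1/(2s)},\qquad v(z)=\frac{f(x+rz)-\bar y}{M}.
$$

*Suppose that $r\le1$, $B(x,r)\subset U$ and*

$$
\sup_{|z|<1}|v(z)|+\int_{|z|\ge1}|v(z)|\,|z|^{-d-2s}\,dz\le\Theta . \tag{7}
$$

*Then $\sigma(B(x,r))>\varepsilon M^{q-1}r^d$.*

*Proof.* Suppose that $\sigma(B(x,r))\le\varepsilon M^{q-1}r^d$. The constants $c,C$ below depend only on $\delta,\Gamma,\Theta,q,\kappa$, and not on $\varepsilon$.

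Fix $0<\alpha<\min\{1,s-d/2\}$, so that $H^s$ embeds into $C^\alpha$. Put $\vartheta=(1-1/s)_+<1$, and fix $J\ge1$ with $(2+d/\alpha)\vartheta^J<1$. Given $\varepsilon$, put $N=\lceil\varepsilon^{-2/\alpha}\rceil$ and $\theta=N^{-2s}$. Then (H3) gives $h\le r/N$.

*Step 1: rescaling.* Let $z_i=(x_i-x)/r$. By (H0), $\varepsilon A_rv=-\nu$ on $B(0,1)$, where

$$
\nu=\frac{M^{1-q}}{n\,r^d}\sum_ig_i\delta_{z_i}+2\lambda M^{1-q}a(0)\,\bar y\,dz .
$$

By (H4), the density of the second term is at most $C\varepsilon$ in modulus. By (H1),

$$
\frac{M^{1-q}}{n\,r^d}\sum_{|z_i|<3/4}\ell(y_i,\Theta M)\le C,\qquad\text{and hence}\qquad|\nu|\big(B(0,3/4)\big)\le C. \tag{8}
$$

All cutoffs below are smooth, take values in $[0,1]$, and are supported in $B(0,3/4)$. We write $\varphi\prec\chi$ if $\chi=1$ near the support of $\varphi$. In that case

$$
A_r(\varphi v)=-\varepsilon^{-1}\varphi\nu-\varphi A_r\big((1-\chi)v\big)+\big(A_r(\varphi\chi v)-\varphi A_r(\chi v)\big). \tag{9}
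$$

The middle term is bounded by $C$, by Lemma A.1(c) and (7).

*Step 2: a crude bound.* Since $s>d/2$, (8) gives $\|\varphi\nu\|_{-s}\le C$. So (9) and Lemma A.1 give

$$
\|\varphi v\|_m\le C(\varepsilon^{-1}+\|\chi v\|_{m-1})\qquad\text{for }0\le m\le s.
$$

Also, $\|\chi v\|_0\le C$ for every cutoff $\chi$. Fix a cutoff $\varphi_0$ that equals 1 near $[-1/2,1/2]^d$. Applying the inequality $\lceil s\rceil$ times, with nested cutoffs, yields

$$
\|\varphi_0v\|_s\le C/\varepsilon . \tag{10}
$$

*Step 3: using the loss.* Fix cutoffs $\varphi_J\prec\dots\prec\varphi_1\prec\varphi_0$ such that $\varphi_1$ is supported in $B(0,1/2)$ and $\varphi_J=1$ on $B(0,1/4)$. Partition $[-1/2,1/2)^d$ into $N^d$ cubes $Q$ of side $1/N$, and choose $z_Q\in Q$. By (10), $v$ oscillates by at most $CN^{-\alpha}/\varepsilon\le C\varepsilon$ on each $Q$. The same bound holds for each $\varphi_j^2$.

By convexity, $g_iMv(z_i)\ge L(y_i,\bar y+Mv(z_i))-L(y_i,\bar y)$. For $z_i\in Q$ and $1\le j\le J$, it follows that

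$$
\varphi_j^2(z_i)\,g_iMv(z_i)\ge\varphi_j^2(z_Q)\Big(L\big(y_i,\bar y+Mv(z_Q)\big)-L(y_i,\bar y)\Big)-C\varepsilon M\,\ell(y_i,\Theta M).
$$

Multiply by $M^{-q}r^{-d}/n$ and sum over $i$. We apply (H2) on each cube $x+rQ$ with $u=Mv(z_Q)$, and use $T\le M/2$, (8), and the assumed bound on $\sigma(B(x,r))$. Replacing the resulting Riemann sum by its integral costs at most $C\varepsilon$. Therefore

$$
\int\varphi_j^2v\,d\nu\ge\delta I_j-C\varepsilon,\qquad\text{where }I_j:=\int\varphi_j^2\,\big(|v|-\tfrac12\big)_+^q\,dz . \tag{11}
$$

*Step 4: improving the bound.* Take $\varphi=\varphi_j$ and $\chi=\varphi_{j-1}$ in (9), and pair with $\varphi_jv$. Lemma A.1 and (11) give

$$
c\|\varphi_jv\|_s^2+\delta I_j/\varepsilon\le C+C\|\varphi_{j-1}v\|_{s-1}\|\varphi_jv\|_s .
$$

Put $Z_j=1+\|\varphi_jv\|_s$. Since $\|\varphi_{j-1}v\|_0\le C$, interpolation gives $\|\varphi_{j-1}v\|_{s-1}\le CZ_{j-1}^{\vartheta}$. Hence

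$$
Z_j^2+I_j/\varepsilon\le CZ_{j-1}^{2\vartheta}.
$$

Starting from (10), we obtain $Z_J\le C\varepsilon^{-\vartheta^J}$ and $I_J\le C\varepsilon^{1-2\vartheta^J}$.

On the other hand, $|v(0)|=1$. By the embedding into $C^\alpha$, we have $|v|\ge3/4$ on $B(0,cZ_J^{-1/\alpha})\subset B(0,1/4)$. Thus $I_J\ge c\,\varepsilon^{\vartheta^Jd/\alpha}$. By the choice of $J$, the two bounds on $I_J$ contradict each other once $\varepsilon$ is small enough. ∎

The following covering lemma shows that points which dominate their surroundings in the sense of (7) control the whole integral we want to estimate.

**Lemma A.4.** *There is a constant $C$, depending only on $d,s,q$, with the following property. Let $S$ be a bounded Borel set. Let $F$ be measurable, zero outside $S$, and bounded above and away from zero on $S$. Let $r(x)=r_0F(x)^{(2-q)/(2s)}$ on $S$, where $r_0>0$. Then there are finitely many $\xi_i\in S$ such that, with $r_i=r(\xi_i)$, the balls $B_i=B(\xi_i,r_i)$ are disjoint and*

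$$
\sup_{B_i}F+r_i^{2s}\int_{\mathbb R^d\setminus B_i}\frac{F(y)}{|y-\xi_i|^{d+2s}}\,dy\le CF(\xi_i),\qquad\int_SF^{q-1}\,dx\le C\sum_iF(\xi_i)^{q-1}r_i^d . \tag{12}
$$

*Proof.* Put $G=F^{q-1}$ on $S$, so that $Gr^{2s}=r_0^{2s}F$. Call $x\in S$ a *peak* if there is no $y\in S$ with $F(y)>2F(x)$ and $|x-y|<r(x)+r(y)$. Choose a maximal family of peaks $\xi_i$ with disjoint balls $B_i$. It is finite because $S$ is bounded and $r$ is bounded below.

Let $y_0\in S$. As long as $y_k$ is not a peak, choose $y_{k+1}\in S$ with

$$
F(y_{k+1})>2F(y_k),\qquad|y_{k+1}-y_k|<r(y_k)+r(y_{k+1}).
$$

Since $F$ is bounded, this stops at a peak $y_m$. By maximality, $B(y_m,r(y_m))$ meets some $B_i$. As $\xi_i$ is a peak, $F(y_m)\le2F(\xi_i)$. The ratios $\varrho_k=F(\xi_i)/F(y_k)$ therefore satisfy $2^{m-k-1}\le\varrho_k\le\varrho_0$, and

$$
\frac{r(y_k)}{r_i}=\varrho_k^{(q-1)/(2s)}\varrho_k^{-1/(2s)}\le\varrho_0^{(q-1)/(2s)}\,2^{-(m-k-1)/(2s)} .
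$$

Summing over $k$ and using $\varrho_0\ge1/2$ gives $1+|y_0-\xi_i|/r_i\le C\varrho_0^{(q-1)/(2s)}$. Equivalently,

$$
G(y_0)\le C\,G(\xi_i)\big(1+|y_0-\xi_i|/r_i\big)^{-2s}.
$$

Because $2s>d$, integration yields

$$
\int_SG\le C_2\sum_iG(\xi_i)\,r_i^d . \tag{13}
$$

It remains to obtain the first bound in (12). We have $F\le2F(\xi_i)$ on $B_i$, since $\xi_i$ is a peak. Define

$$
I(z)=\int_S\frac{G(y)\,r(y)^{2s}}{(|z-y|+r(y))^{d+2s}}\,dy,\qquad\text{so that}\quad\int_{\mathbb R^d}I=C_3\int_SG .
$$

Points $y$ with $F(y)\le2F(\xi_i)$ contribute at most $CF(\xi_i)$ to the integral term in that bound. All other points satisfy $|y-\xi_i|\ge r_i+r(y)$, and hence $|z-y|+r(y)\le2|y-\xi_i|$ for all $z\in B_i$. They contribute at most

$$
2^{d+2s}\,\frac{F(\xi_i)}{G(\xi_i)}\,\inf_{B_i}I .
$$

Discard all $i$ with $\inf_{B_i}I>2C_2C_3G(\xi_i)$. The remaining points satisfy the first bound in (12). Since the balls are disjoint, the discarded terms $G(\xi_i)r_i^d$ sum to at most $(2C_2)^{-1}\int_SG$. So (13) holds for the remaining points with $2C_2$ in place of $C_2$. ∎

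**Proposition A.5.** *For all $\delta,\Gamma>0$ there are $\varepsilon,\theta,C>0$, depending only on $\delta,\Gamma,q,\kappa$, and for every compact $K\subset U$ there is $\omega>0$, depending also on $K,U$, such that the following holds. Let $(\lambda_j,f_j)$ be finitely many pairs that are admissible for the same $\sigma,\bar y,T$. If $q>1$, assume that there is only one pair. Then $f_{\max}=\max_j|f_j-\bar y|$ satisfies*

$$
\int_{K\cap\{f_{\max}>2T\}}f_{\max}^{\,q-1}\,dx\le C\sigma(U).
$$

*Proof.* We take $\varepsilon,\theta$ from Lemma A.3, for a value $\Theta=\Theta(d,s,q)$ found below. Choose $R\in(0,1]$ with $\{\operatorname{dist}(\cdot,K)<2R\}\subset U$, and put

$$
\omega=\varepsilon R^{4s}/2,\qquad b(x)=\varepsilon T^{q-1}\min\{\operatorname{dist}(x,K),R\}^{4s},\qquad u_j=\lambda_j|f_j-\bar y| ,
$$

$$
F=\max_j\,u_j\mathbf 1_{\{u_j>2\lambda_jT+b\}},\qquad S=\{F>0\}.
$$

The set $S$ contains $K\cap\{f_{\max}>2T\}$. By (H4), $\operatorname{dist}(\cdot,K)<R$ on $S$. The function $F$ is bounded above and away from zero on $S$. By assumption, $\mu:=\lambda_j^{q-1}$ does not depend on $j$. We apply Lemma A.4 with $r_0=(2\mu/\varepsilon)^{1/(2s)}$.

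Fix one of the resulting points $\xi=\xi_i$, an index $j$ attaining the maximum in $F(\xi)$, and put $M=|f_j(\xi)-\bar y|>2T$. Then $F(\xi)=\lambda_jM$, and $r=r_i$ satisfies

$$
r^{2s}=\frac{2\lambda_jM^{2-q}}\varepsilon=\frac{2F(\xi)}{\varepsilon M^{q-1}}\le\frac{2\omega}\varepsilon .
$$

So $r$ is the radius from Lemma A.3, $r\le R$, and $B(\xi,r)\subset U$.

We now verify (7). For all $y$,

$$
u_j(y)\le F(y)+2\lambda_jT+b(y),\qquad b(y)\le2^{4s}\Big(b(\xi)+\varepsilon T^{q-1}\min\{|y-\xi|,1\}^{4s}\Big).
$$

Moreover, $2\lambda_jT+b(\xi)<F(\xi)$ and $\varepsilon T^{q-1}\le2F(\xi)r^{-2s}$. Therefore

$$
|v(z)|=\frac{u_j(\xi+rz)}{F(\xi)}\le\frac{F(\xi+rz)}{F(\xi)}+2^{4s}+2^{4s+1}r^{-2s}\min\{r|z|,1\}^{4s}.
$$

The first term is controlled by (12). The last term is at most $2^{4s+1}$ for $|z|<1$. Its integral against $|z|^{-d-2s}$ equals $2^{4s+1}\int\min\{|z|,1\}^{4s}|z|^{-d-2s}dz$, which is finite. So (7) holds with a constant $\Theta$ that depends only on $d,s,q$, and in particular not on $\varepsilon$.

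Lemma A.3 now gives $\sigma(B_i)>\varepsilon\mu^{-1}F(\xi_i)^{q-1}r_i^d$ for every $i$. Summing over the disjoint balls and using (12), we obtain $\mu^{-1}\int_SF^{q-1}\le C\sigma(U)/\varepsilon$. Finally, $\mu^{-1}F^{q-1}=f_{\max}^{\,q-1}$ on $K\cap\{f_{\max}>2T\}$. ∎

*Proof of Theorem 3.2.* Fix $t\ge1$ and take $\bar y=0$. Let $\sigma$ be the restriction to $U$ of

$$
\frac{C_4}n\sum_i|y_i|^{q-1}\mathbf 1_{\{|y_i|>t\}}\delta_{x_i},
$$

where $C_4=C_4(L)$ is sufficiently large. We check that $(\lambda,f)$ is admissible.

Since $\kappa\in H^s$ and $A\kappa=\delta_0$, equation (1) gives $f\in H^s$ and (H0). By (5) and regularity of $D$, (H1) holds for every $T\ge t$, with some $\Gamma=\Gamma(L,\Lambda)$. By (6), for the same cubes $Q$,

$$
\int_{Q\times\mathbb R}L^\star(y,u)\,dD\ge\big(c_1\Lambda^{-1}|u|^q-C_1\Lambda t^q\big)|Q|-|u|\,\sigma(Q).
$$

Put $\delta=c_1/\Lambda$ and take $\varepsilon,\theta,\omega$ from Proposition A.5. Then (H2) holds for $T=C_5t$, where $C_5=\max\{1,(C_1\Lambda/\varepsilon)^{1/q}\}$. Since $T\ge1$, (2) implies (H3) and (H4). Hence, for all $t\ge1$,

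$$
\int_{K\cap\{|f|>2C_5t\}}|f|^{q-1}\,dx\le\frac Cn\sum_i|y_i|^{q-1}\mathbf 1_{\{|y_i|>t\}}. \tag{14}
$$

This is (3) for $p=q-1$. For $\beta:=p-q+1>0$, we have

$$
z^\beta\mathbf 1_{\{z>t\}}=t^\beta\mathbf 1_{\{z>t\}}+\int_t^\infty\beta\tau^{\beta-1}\mathbf 1_{\{z>\tau\}}\,d\tau .
$$

Use this identity with $z=|f(x)|/(2C_5)$ and with $z=|y_i|$, and apply (14) at each level $\tau\ge t$. This gives (3) after enlarging $C$. ∎

### A.2 Proofs for Sections 4.1 and 4.2

Put $h_n=\big(\lambda_n(1+\|f_n\|_\infty)^{-(q-2)_+}\big)^{1/(2s)}$. For $\phi\colon\mathbb R\to\mathbb R$, let $\|\phi\|_{BV}$ be the sum of its supremum norm and its total variation.

**Lemma A.6.** *On an event of probability one that does not depend on $(\lambda_n)$, the following hold.*

*(a) $\lambda_n\|f_n\|_\infty\to0$.*

*(b) Let $\eta,\theta'>0$. For all large $n$, all cubes $Q$ of side at least $\theta'h_n$, and all $\phi$ of bounded variation,*

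$$
\Big|\int_{Q\times\mathbb R}\phi(y)\,d(D_n-\mathrm P)\Big|\le\eta\,\|\phi\|_{BV}\big(\mathrm P_X(Q)+|Q|\big).
$$

*Proof.* Put $S_{n,t}=\frac1n\sum_i|y_i|^{q-1}\mathbf 1_{\{|y_i|>t\}}$. We work on the event on which the strong law holds for $S_{n,t}$ for all $t\in\mathbb N_0$.

Comparing $f_n$ with $0$ and using (6) gives $\lambda_n\|f_n\|_H^2\le C_1t^q+C_1\|f_n\|_\infty S_{n,t}$ for $t\ge1$. Since $\|\cdot\|_\infty\le C\|\cdot\|_H$,

$$
\lambda_n\|f_n\|_\infty\le C\big(\lambda_n^{1/2}t^{q/2}+S_{n,t}\big).
$$

Letting $n\to\infty$ and then $t\to\infty$ proves (a).

Next we show that $nh_n^d/\log n\to\infty$. For $q\le2$ this is (4). For $q>2$, we have $\max_{i\le n}|y_i|=O(n^{1/(q-1)})$, and so

$$
\lambda_n\|f_n\|_H^2\le\frac1n\sum_iL(y_i,0)\le C\Big(1+S_{n,0}\max_{i\le n}|y_i|\Big)=O(n^{1/(q-1)}).
$$

By (4), $h_n^{2s}\ge c\lambda_n^{q/2}n^{-1/2}\ge1/n$ for large $n$. The claim follows because $d<2s$.

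We now use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). For a class of sets with shatter coefficients $\mathbb S$, they state that, with probability at least $1-2\beta$, every set $B$ of the class satisfies

$$
|D_n(B)-\mathrm P(B)|^2\le\frac4n\big(\log\mathbb S(2n)+\log(4/\beta)\big)\max\{D_n(B),\mathrm P(B)\}.
$$

Products of $d+1$ intervals have polynomial shatter coefficients. Take $\beta=n^{-2}$ and apply the Borel–Cantelli lemma. Almost surely, for large $n$ and all such products $B$,

$$
|D_n(B)-\mathrm P(B)|\le\sqrt{e_n\mathrm P(B)}+e_n,\qquad e_n=C_d\,\frac{\log n}n .
$$

Since $e_n=o(h_n^d)$, this proves (b) for indicators of intervals. The layer-cake formula extends it to bounded monotone functions, and the Jordan decomposition extends it to all $\phi$ of bounded variation. ∎

From now on we work on this event.

**Lemma A.7.** *Let $V$ be an open set on which $\mathrm P_X$ has a density $\rho$. If $q>1$, assume that $\mathrm P_X$ is regular on $V$. Then $f_n\to f^*$ in $\mathrm P_X$-measure on $V$. If $q=1$, the convergence holds $\mathrm P_X$-almost everywhere on $V$.*

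*Proof.* Write $\mathbb E_x\phi=\int\phi(y)\,d\mathrm P(y|x)$ and $w_t(y)=|y|^{q-1}\mathbf 1_{\{|y|>t\}}$. Almost every $x_0\in V$ with $\rho_0:=\rho(x_0)>0$ has the following properties:

- $\mathbb E_{x_0}w<\infty$, and $\bar y:=f^*(x_0)$ is the unique minimizer of $\mathcal C_{x_0}$.
- $f^*$, extended by zero where it is undefined, is approximately continuous at $x_0$.
- $x_0$ is a Lebesgue point of $\rho$, of $\rho(x)\mathbb E_xw$, of $\rho(x)\mathbb E_xw_t$ for all $t\in\mathbb N$, and of the Bochner integrable maps $x\mapsto\rho(x)\mathcal C_x\in C([-N,N])$ for all $N\in\mathbb N$.

Fix such a point $x_0$ and a number $T>0$. We apply Proposition A.5 with $U=B(x_0,2R)$ and $K=\overline{B(x_0,R)}$ for small $R$.

*Step 1: freezing the distribution at $x_0$.* For $t\in\mathbb N$ and $u_0>0$, to be chosen independently of $R$, let

$$
\Phi=\{1,w,w_t\}\cup\{L(\cdot,\bar y+u)-L(\cdot,\bar y):|u|\le u_0\}.
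$$

Let $\eta,\theta'>0$. We claim that there are measures $\sigma_n$ on $U$, independent of $n$ if $q=1$, with $\limsup_n\sigma_n(U)=o(R^d)$ as $R\to0$, such that

$$
\Big|\int_{Q\times\mathbb R}\phi\,dD_n-\rho_0|Q|\,\mathbb E_{x_0}\phi\Big|\le\eta|Q|+\sigma_n(Q) \tag{15}
$$

for all large $n$, all $\phi\in\Phi$, and all cubes $Q\subset U$ of side at least $\theta'h_n$.

Put $\Delta(x)=\sup_{\phi\in\Phi}|\rho(x)\mathbb E_x\phi-\rho_0\mathbb E_{x_0}\phi|$. Then $\int_U\Delta=o(R^d)$ and $\mathrm P_X(Q)\le\rho_0|Q|+\int_Q\Delta$. The loss differences in $\Phi$ are monotone in $y$ by convexity. By (5), all $\phi\in\Phi$ satisfy $|\phi|\le Cw$.

If $q=1$, then $\Phi$ is bounded in $\|\cdot\|_{BV}$, and Lemma A.6(b) gives (15) with $\sigma_n=2\Delta\,dx$.

If $q>1$, choose $t_1\in\mathbb N$ with $\mathbb Ew_{t_1}(Y)\le R^{d+1}$, and apply Lemma A.6(b) to the functions $\phi\mathbf 1_{[-t_1,t_1]}$. The remainders are bounded by $Cw_{t_1}$. So (15) holds with

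$$
\sigma_n=2\Delta\,dx+C\,\mathbb E_xw_{t_1}\,d\mathrm P_X+\frac Cn\sum_iw_{t_1}(y_i)\delta_{x_i},
$$

restricted to $U$. The strong law gives the required bound on $\sigma_n(U)$.

*Step 2: admissibility.* Assume $\eta\le\min\{1,\rho_0/2\}$. There is a constant $\Lambda$, independent of $t,u_0,R,\eta,\theta'$, such that for large $n$, the cubes in (15), and all $M>0$,

$$
\Lambda^{-1}M^{q-1}|Q|-\sigma_n(Q)\le M^{q-1}D_n(Q\times\mathbb R)\le\Lambda M^{q-1}|Q|+\sigma_n(Q). \tag{16}
$$

For $q=1$ this is (15) with $\phi=1$. For $q>1$ it follows from Lemma A.6(b) and the bounds on $\rho$. By (5), (15) and (16), condition (H1) holds with $\sigma$ a constant multiple of $\sigma_n$ and with $\Gamma$ independent of $R,\eta,\theta'$.

We turn to (H2). Apply (6) with $y-\bar y$ and $2t$ in place of $y$ and $t$. For $t\ge\max\{1,|\bar y|\}$ and a constant $C'=C'(L)$, this gives

$$
L(y,\bar y+u)-L(y,\bar y)\ge c_1|u|^q-C't^q-C'|u|\,w_t(y).
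$$

Put $\delta_0=c_1/(4\Lambda)$. Choose such an integer $t$ with $C'\rho_0\mathbb E_{x_0}w_t\le\delta_0$. Then choose $u_0\ge1$ with $C't^q(\rho_0+1)\le\delta_0u_0^q$, and require $C'\eta\le\delta_0$. For $|u|\ge u_0$, (15) and (16) bound the left side of (H2) from below by

$$
\delta_0|u|^q|Q|-C|u|\,\sigma_n(Q).
$$

For $|u|\le u_0$, (15) bounds it from below by

$$
\big(\rho_0(\mathcal C_{x_0}(\bar y+u)-\mathcal C_{x_0}(\bar y))-\eta\big)|Q|-\sigma_n(Q).
$$

Since the minimizer is unique, there is $\delta\in(0,\delta_0]$ with

$$
\rho_0\big(\mathcal C_{x_0}(\bar y+u)-\mathcal C_{x_0}(\bar y)\big)\ge\delta(|u|-T)_+^q\qquad\text{for }|u|\le u_0 .
$$

Now $\delta$ and $\Gamma$ are fixed, and Proposition A.5 supplies $\varepsilon$ and $\theta$. If also $\eta\le\varepsilon T^q$, then (H2) holds with $\sigma=C\sigma_n$, where $C$ does not depend on $R$. Condition (H3) holds with $h=\theta'h_n$ if $\theta'$ is small enough in terms of $\theta,T,\bar y$. Condition (H4) holds for large $n$ by Lemma A.6(a).

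*Step 3: conclusion.* Let $W_n=\{|f_n-f^*|>3T\}$ if $q>1$, and $W_n=\{\sup_{m\ge n}|f_m-f^*|>3T\}$ if $q=1$. In the first case we apply Proposition A.5 to $f_n$. In the second we apply it to $f_n,\dots,f_{n'}$ and let $n'\to\infty$. Together with the approximate continuity of $f^*$ at $x_0$, this gives

$$
\limsup_{n\to\infty}|W_n\cap B(x_0,R)|=o(R^d)\qquad\text{as }R\to0 . \tag{17}
$$

Let $V_0\subset V\cap\{\rho>0\}$ be bounded and measurable, and let $\zeta>0$. By (17) and Vitali's covering theorem, finitely many disjoint balls $B$ of radius at most 1, centred in $V_0$, cover $V_0$ up to measure $\zeta$ and satisfy $\limsup_n|W_n\cap B|\le\zeta|B|$. Their total volume is bounded independently of $\zeta$. Hence $|W_n\cap V_0|\to0$, and absolute continuity gives $\mathrm P_X(W_n\cap V)\to0$. Since $T>0$ was arbitrary, both assertions follow. ∎

*Proof of Theorem 4.2.* Part (i) is Lemma A.7.

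For (ii), let $\Lambda^{-1}\le\rho\le\Lambda$ on $U$, and take the constants of Theorem 3.2 for $2\Lambda$. By Lemma A.6, for large $n$ the data set $D_n$ is $(2\Lambda,\theta^{1/(2s)}h_n)$-regular on $U$ and (2) holds. So (3) and the strong law give, almost surely and for all $t\in\mathbb N$,

$$
\limsup_{n\to\infty}\int_{K\cap\{|f_n|>Ct\}}|f_n|^p\,dx\le C^{p+1}\,\mathbb E\big[|Y|^p\mathbf 1_{\{|Y|>t\}}\big].
$$

The right side tends to zero as $t\to\infty$, and each $f_n$ is bounded. Hence $(|f_n|^p)$ is uniformly integrable on $K$. By (i) and Fatou's lemma, $|f^*|^p$ is integrable on $K$. Vitali's convergence theorem now gives (ii). ∎

*Proof of Theorem 4.5.* Part (i) is Lemma A.7 with $V=\mathbb R^d$.

For (ii), let $\Lambda^{-1}\le\rho\le\Lambda$ on $U$. Let $|L|_1$ be the Lipschitz constant of $\psi$, and put $C_6=\delta+|L|_1$. We have $\mathcal C_x(u)\ge-|L|_1|u|$ for all $u$, and $\mathcal C_x(u)>\delta|u|$ for $|u|>E_\delta(x)$. So, for $t\ge1$,

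$$
\mathcal C_x(u)\ge\delta|u|-C_6t-C_6|u|\,\mathbf 1_{\{E_\delta(x)>t\}} .
$$

Take $\varepsilon,\theta,\omega$ from Proposition A.5 for the parameters $\delta/\Lambda$ and $\Gamma=2\Lambda|L|_1$. Let $\sigma$ be $C_6$ times the restriction of $\mathrm P_X$ to $U\cap\{E_\delta>t\}$. Note that $\|L^\star(\cdot,u)\|_{BV}\le3|L|_1|u|$.

By Lemma A.6, there is an $n_0$, independent of $t$, such that for all $n\ge n_0$ and all cubes $Q\subset U$ of side at least $(\theta\lambda_n)^{1/(2s)}$, we have $\lambda_n\|f_n\|_\infty\le\omega$, $D_n(Q\times\mathbb R)\le2\Lambda|Q|$, and

$$
\int_{Q\times\mathbb R}L^\star(y,u)\,dD_n\ge\big(\delta\Lambda^{-1}|u|-C_6\Lambda t-\varepsilon|u|\big)|Q|-|u|\,\sigma(Q)\qquad\text{for all }u .
$$

So all pairs $(\lambda_n,f_n)$ with $n\ge n_0$ are admissible for $\bar y=0$ and $T=t\max\{1,C_6\Lambda/\varepsilon\}$. Proposition A.5, applied to increasing finite subfamilies, gives the maximal inequality.

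If $\int_UE_\delta^p\,d\mathrm P_X<\infty$, integration over $t$ shows that $\sup_{n\ge n_0}|f_n|^p$ is integrable on $K$. The last assertion follows from Lemma A.7 and dominated convergence. ∎

### A.3 Proofs for Section 4.3

*Proof of Theorem 4.7.* Let $\mathcal G$ be the group of maps $x\mapsto(\pm x_1,\dots,\pm x_d)+2m$ with $m\in\mathbb Z^d$. All derivatives of $1/a$ are integrable, so $\kappa$ decays faster than any power. Poisson summation gives

$$
k(x,x')=\sum_{\gamma\in\mathcal G}\kappa(x-\gamma x').
$$

Hence (1) extends $f_n$ to a bounded, continuous, $\mathcal G$-invariant function on $\mathbb R^d$. Its Fourier coefficients are $O(\langle m\rangle^{-2s})$, so it lies in $H^s_{\mathrm{loc}}$. Moreover,

$$
2\lambda_nAf_n=-\frac1n\sum_i\sum_{\gamma\in\mathcal G}g_i\,\delta_{\gamma x_i},\qquad g_i\in\partial L(y_i,\cdot)\big(f_n(\gamma x_i)\big).
$$

Lemma A.6 remains valid, because the only property of the kernel used in its proof is boundedness. On $(0,1)^d$, condition (H0) holds with the original data. So the proof of Lemma A.7 applies and gives $f_n\to f^*$ in $\mathrm P_X$-measure, and almost everywhere if $q=1$.

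Now take $K=[0,1]^d$ and $U=(-1,2)^d$. Exactly $3^d$ maps $\gamma\in\mathcal G$ satisfy $\gamma K\cap U\ne\emptyset$. Let $\tilde D_n$ and $\tilde{\mathrm P}$ be the sums of the images of $D_n$ and $\mathrm P$ under the corresponding maps $(x,y)\mapsto(\gamma x,y)$. Then (H0) holds on $U$ with $\tilde D_n$, and the input density of $\tilde{\mathrm P}$ is bounded above and away from zero on $U$. Each $\gamma^{-1}$ maps cubes to cubes of the same side, so Lemma A.6(b) also holds for $\tilde D_n-\tilde{\mathrm P}$.

The admissibility checks in the proofs of Theorems 3.2 and 4.5(ii) therefore apply to $\tilde D_n$. They give (3), for large $n$, and the maximal inequality on $K=[0,1]^d$, with right sides multiplied by at most $3^d$. Under either hypothesis of the theorem, $(|f_n|^p)$ is thus uniformly integrable with respect to $\mathrm P_X$. The conclusion follows as in the proof of Theorem 4.2(ii). ∎

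## References

Bernis, F. (1986). Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension $N$. *Communications in Partial Differential Equations*.

Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375.

Brezis, H. and Strauss, W. A. (1973). Semi-linear second-order elliptic equations in $L^1$. *Journal of the Mathematical Society of Japan*, 25:565–590.

Christmann, A. and Steinwart, I. (2007). Consistency and robustness of kernel-based regression in convex risk minimization. *Bernoulli*, 13:799–819.

Christmann, A., Van Messem, A., and Steinwart, I. (2009). On consistency and robustness properties of support vector machines for heavy-tailed distributions. *Statistics and Its Interface*, 2:311–327.

Fischer, S. and Steinwart, I. (2020). Sobolev norm learning rates for regularized least-squares algorithms. *Journal of Machine Learning Research*, 21(205):1–38.

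Hable, R. and Christmann, A. (2014). Estimation of scale functions to model heteroscedasticity by regularised kernel-based quantile methods. *Journal of Nonparametric Statistics*, 26:219–239.

Hangelbroek, T., Narcowich, F. J., and Ward, J. D. (2010). Kernel approximation on manifolds I: bounding the Lebesgue constant. *SIAM Journal on Mathematical Analysis*, 42:1732–1760.

Kalogridis, I. (2020). Asymptotics for M-type smoothing splines with non-smooth objective functions. arXiv:2002.04898.

Kalogridis, I. (2026). Generalized nonparametric regression in reproducing kernel Hilbert spaces: consistency and rates of convergence. arXiv:2606.22993.

Köhler, H. (2023a). On the connection between $L_p$- and risk consistency and its implications on regularized kernel methods. arXiv:2303.15210.

Köhler, H. (2023b). $L_p$- and risk consistency of localized SVMs. arXiv:2305.09385.

Nychka, D. (1995). Splines as local smoothers. *Annals of Statistics*, 23:1175–1197.

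Poláčik, P., Quittner, P., and Souplet, P. (2007). Singularity and decay estimates in superlinear problems via Liouville-type theorems, I. *Duke Mathematical Journal*, 139:555–579.

Silverman, B. W. (1984). Spline smoothing: the equivalent variable kernel method. *Annals of Statistics*, 12:898–916.

Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press.

Stein, E. M. (1993). *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*. Princeton University Press.

Stone, C. J. (1977). Consistent nonparametric regression. *Annals of Statistics*, 5:595–620.
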